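# The Cost in Time of Simulating Hidden Information while Learning Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Long proved that membership queries, and even arbitrary yes/no questions about the target, save at most a constant factor over equivalence queries alone. Their simulation takes exponential time. We determine what remains of this phenomenon for finite automata when time is limited. Automata with $n$ states over $k$ letters can be learned with $O(kn\log n)$ queries in time $2^{O(kn\log n)}$, and with $O(kn^2)$ queries in polynomial time. We show that there is essentially nothing in between, assuming that Goldreich's generator on random hypergraphs has nearly exponential security. For every $\beta<1$, a randomized learner running in time $2^{(kn)^\beta}$ needs more than $n(kn)^\beta$ membership queries. This holds even if the learner has polynomially many random examples and arbitrary equivalence queries, may ask $(kn)^\beta$ arbitrary yes/no questions, and only has to predict slightly better than chance.

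## 1 Introduction

We prove an all-or-nothing tradeoff between time and queries for learning deterministic finite automata.

Auer and Long [5] showed that a learner can do without the answers to its yes/no questions: it follows all possible answers at once and lets the resulting copies of itself vote. They motivated their focus on counting queries by the observation that queries are often more expensive than computation. It is then natural to ask how many queries a given amount of computation can save.

Automata are the central test case. The efficient algorithms descended from Angluin's [1] ask about $n/\log n$ times as many queries as are needed with unlimited time. Under a hardness assumption for random local functions, we show that saving any fixed power of $n$ requires nearly as much time as exhaustive search. Randomization, unrestricted hypotheses and settling for weak approximation do not change this.

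The proof uses the simulation of hidden information to obtain a lower bound. We construct automata for which the answers to almost $kn^2$ membership queries can be reconstructed from fewer than $kn$ hidden bits. Trying all values of these bits removes the queries and breaks the assumption.

Section 2 gives the model, the theorem and its relation to earlier work. Section 3 constructs the automata. Section 4 shows that, for time-bounded tests, polynomially many pseudorandom examples can be replaced by a small number of them. Section 5 describes the simulation of membership queries, and Section 6 analyzes it and proves the theorem.

## 2 Learning automata with and without limits on time

Let $\mathrm{DFA}(n,k)$ be the class of languages accepted by deterministic automata with at most $n$ states over $k$ letters. We use the model of Turán [21] and [5, Section 5], counting membership queries separately. There is a target $f\in\mathrm{DFA}(n,k)$ and a distribution $\mathcal D$ on the words of length at most $n$. The learner knows $n$ and $k$, may be randomized, and has four sources of information.

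- A *random example* is a word drawn from $\mathcal D$, together with its label.
- A *membership query* asks for the label of any word.
- A *boolean query* is any yes/no question about $f$.
- An *equivalence query* is any circuit $h$ on words of length at most $n$. The answer is such a word on which $h$ and $f$ differ, if one exists. The learner must succeed however these counterexamples are chosen.

The learner finally outputs a circuit, whose *error* is the probability under $\mathcal D$ that it differs from $f$. Writing circuits counts towards the running time.

Our assumption concerns the generator of Goldreich [13] on a random hypergraph.

**Definition 2.1** *For $0<\gamma<1$, $\mathrm{LPRG}(\gamma)$ is the following statement. For every positive integer $s$ there are $d$ and $P:\{0,1\}^d\to\{0,1\}$ such that, for all large $N$, no circuit of size $2^{N^\gamma}$ distinguishes the following two distributions with advantage more than $1/3$. Both consist of $N^s$ independent uniform $d$-tuples $(a_1,\dots,a_d)$ of distinct elements of $[N]$, each with a label. In the first, the labels are $P(K_{a_1},\dots,K_{a_d})$ for a single uniform $K\in\{0,1\}^N$. In the second, they are independent uniform bits.*

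Daniely and Vardi [11] use the polynomial-time version of this assumption. The version with $\gamma$ close to 1 is stronger. It is supported by lower bounds against linear and algebraic attacks [4] and against the sum-of-squares hierarchy [17]. The recent attacks in [9, 15] use specially constructed expanders and do not concern random hypergraphs. Some assumption is unavoidable, since if $\mathrm P=\mathrm{NP}$ then approximate counting makes the halving algorithm efficient.

**Theorem 2.2** *Assume $\mathrm{LPRG}(\gamma)$, let $0<\beta<\gamma$, and let $c$ be a positive integer. For all large $n$ and all $2\le k\le n^c$, there is no randomized algorithm which*

- *runs in time $2^{(kn)^\beta}$,*
- *uses at most $n^c$ random examples and equivalence queries,*
- *asks at most $(kn)^\beta$ boolean queries and at most $n(kn)^\beta$ membership queries,*

*and, for every $f\in\mathrm{DFA}(n,k)$ and every $\mathcal D$, outputs with probability at least $1/2$ a hypothesis of error at most $1/2-n^{-c}$.*

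For counterexamples of length at most $n$, the Rivest–Schapire version [20] of Angluin's algorithm runs in polynomial time with at most $n$ equivalence queries and $O(kn^2)$ membership queries. The halving algorithm [2, 19] uses $O(kn\log n)$ equivalence queries and time $2^{O(kn\log n)}$.

Balcázar, Díaz, Gavaldà and Watanabe [6] proved a lower bound of order $kn\log n$ on the total number of queries, which was sharpened by Kruger, Garhewal and Vaandrager [18]. They also studied tradeoffs in which equivalence queries are scarce. Without membership queries, automata are hard to learn under cryptographic assumptions [16, 11]. We know of no published lower bound above order $kn\log n$ on the number of membership queries when polynomially many arbitrary equivalence queries are allowed.

Write $\mathrm{opt_E}(\tau)$, $\mathrm{opt_{EM}}(\tau)$ and $\mathrm{opt_{EB}}(\tau)$ for the least total number of queries with which a randomized algorithm running in time $\tau$ exactly learns $\mathrm{DFA}(n,k)$ on words of length at most $n$. The subscripts indicate equivalence queries alone, with membership queries, and with boolean queries. For deterministic learners without a time limit, these quantities agree up to a constant factor for every concept class [5, Theorem 2.1].

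**Corollary 2.3** *Assume $\mathrm{LPRG}(\gamma)$ for all $\gamma<1$. Let $2\le k\le n^{O(1)}$ and $\tau=2^{(kn)^\alpha}$ for a constant $\alpha>0$. If $\alpha>1$, all three quantities are $O(kn\log n)$. If $\alpha<1$, then*
$$\mathrm{opt_{EB}}(\tau)=kn^{1\pm o(1)},\qquad \mathrm{opt_{EM}}(\tau)=kn^{2\pm o(1)},\qquad \mathrm{opt_E}(\tau)\ge n^{\omega(1)}.$$

**Proof:** The lower bounds follow from Theorem 2.2 as $\beta$ approaches 1. The upper bounds come from the two algorithms above, and from asking for the bits of a description of the minimal automaton. □

We do not remove the $o(1)$ from the exponent, and we do not obtain Theorem 2.2 from polynomial hardness.

The idea of the proof is as follows. As in the work of Angluin and Kharitonov [3], an accepted word carries a tag which is hard to forge. A finite automaton cannot check a secure tag, since automata are learnable. Our tags instead have about $n$ possible values, and the learner will forge many of them by guessing. We show that each forgery which does not follow from earlier ones costs almost $n$ queries. The difficulty is that the random examples already determine the whole target, so this claim is false for a learner with unlimited time. Section 4 is where the time limit enters.

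## 3 Automata with pseudorandom tags

Fix $\beta,\gamma,c$. Asymptotic notation refers to $n\to\infty$, and its constants may depend on these three numbers. Put
$$\varepsilon=\frac{\gamma-\beta}5,\quad H=\lfloor n^{1-\varepsilon}\rfloor,\quad N=(k-1)H,\quad s=2c+4,\quad m=H^s,$$
$$R=\lceil N^\gamma H^{-\varepsilon}\rceil,\qquad Q=\lfloor RH^{1-\varepsilon}\rfloor .$$
Here $H$ is the number of tags, $m$ the number of examples, $Q$ the number of membership queries and $R$ the number of forgeries to be ruled out. For large $n$,
$$R\ge (kn)^\beta,\quad Q\ge n(kn)^\beta,\quad m\ge n^{c+2}\ge N,\quad R=o(NH^{-\varepsilon}),\quad R\log H=o(N^\gamma).\tag{1}$$
Call a circuit *small* if its size is $H^{O(R)}$. By (1), this is less than $2^{N^\gamma}$.

Next choose the constants
$$C=\lceil (s+1)/\varepsilon\rceil,\qquad \theta=\frac{\varepsilon}{100C},\qquad \ell=\Big\lceil \frac{10s}{\varepsilon\theta}\Big\rceil,$$
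so that
$$H^{-\varepsilon\ell/2}\le m^{-5/\theta}.\tag{2}$$
Let $d$ and $P$ be given by $\mathrm{LPRG}(\gamma)$ for the exponent $5s+1$. Let $D$ be the largest power of 2 with $D^{d+2\ell}\le H^{\varepsilon/10}$, and let $w$ be a constant such that $D^w\ge m^{11}$ for large $n$. Finally, put $L=100(wd+2\ell^2)$ and $\Delta=\lceil\log^2H\rceil$. Note that $L$ is a constant.

A *cell* is a triple $(t,i,a)\in[L]\times[k-1]\times\mathbb Z_H$, where $t$ is its *layer* and $a$ its *address*. The $H$ cells with given $(t,i)$ form a *table*. Every cell $u$ has a *value* $(T(u),K(u))$. On each table, $T$ is a uniformly random permutation of $\mathbb Z_H$. Each *key* $K(u)$ is uniform in $\{0,\dots,D-1\}$. All these choices are independent, and we write $\Theta=(T,K)$. Since $H!/(H-q)!\ge(H/e)^q$ for $q\le H$,
$$\Pr[\,q\text{ given cells have given values}\,]\le \big(e/(HD)\big)^q.\tag{3}$$

An *input* is a sequence $x=(x_1,\dots,x_L)$ with $x_t=(i_t,y_t)\in[k-1]\times\mathbb Z_H$. Starting from $r_0=0$, compute in $\mathbb Z_H$
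$$u_t=(t,\,i_t,\,r_{t-1}+y_t),\qquad r_t=T(u_t)+p_t .$$
To define the *pads* $p_t$, divide layers $\ell+1,\dots,\ell+wd$ into $w$ *windows* of $d$ consecutive layers. If $t$ ends a window, $p_t$ is obtained by applying $P$ bitwise to the binary expansions of $K(u_{t-d+1}),\dots,K(u_t)$. Otherwise $p_t=0$.

We call $(u_1,\dots,u_L)$ the *path* of $x$ and $F(x)=r_L$ its *tag*. Without the pads, this is cipher block chaining [7] with very short blocks. For fixed $\Theta$, the path of a uniform input consists of independent uniform cells, one from each layer.

The target automaton has letters $\mathtt a,\mathtt b_1,\dots,\mathtt b_{k-1}$. Its state holds the layer, a register in $\mathbb Z_H$, and the keys read in the current window. The letter $\mathtt a$ increments the register, and $\mathtt b_i$ carries out one layer using table $i$. After layer $L$, the letter $\mathtt b_1$ leads to the accepting state if the register is 0. All remaining transitions lead to a dead state.

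Thus the automaton accepts
$$\mathtt a^{y_1}\mathtt b_{i_1}\cdots\mathtt a^{y_L}\mathtt b_{i_L}\mathtt a^{-v}\mathtt b_1\qquad(\text{exponents modulo }H)$$
exactly when $F(x)=v$, and it rejects every word of another form. We identify such a word with the pair $(x,v)$. There are $O(HD^d)\le n$ states, and each pair has an encoding of length at most $(L+1)H\le n$.

Let $\Omega$ be the set of pairs, so $|\Omega|=N^LH$. A *sample* is a pair $(x,F(x))$ with $x$ uniform.

**Lemma 3.1** *Small circuits distinguish $m^5$ independent samples, all for the same random $\Theta$, from $m^5$ uniform elements of $\Omega$ only with advantage $o(1)$.*

**Proof:** First consider the variant of Definition 2.1 with $d$ independent $N$-bit keys and $m^5$ tuples, each containing one uniform position of each key. We claim that small circuits have advantage less than $1/\log^2H$ against this variant.

Suppose not, and put $q=\lceil\log^5H\rceil$. Take an instance of Definition 2.1 with $qdN$ variables, and divide them into $q$ groups, each consisting of $d$ blocks of size $N$. A tuple meets the blocks of a given group in order with probability at least $(qd)^{-d}$. There are at least $Hm^5$ tuples, so with probability $1-o(1)$ we obtain $q$ independent instances of the variant. Run the distinguisher on each and compare the average answer with a suitable threshold. This has advantage $1-o(1)$, contradicting $\mathrm{LPRG}(\gamma)$.

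Now generate each sample by choosing its path uniformly and solving for $x$. One at a time, replace each of the $w\log_2D$ bits of the pads by a uniform bit, independently for every sample. Consecutive hybrids differ by one instance of the variant. The total advantage is therefore $O(1/\log H)$.

In the last hybrid, the inputs and the padding symbols of the windows are independent and uniform. Fix an input and follow the distribution of the register over the choice of pads. Let $g\in\mathbb R^H$ be its difference from the uniform distribution. After a random permutation of coordinates, the expected inner product of $g$ with any nontrivial cyclic shift of itself is $-\|g\|_2^2/(H-1)$. Adding a pad averages $D$ distinct shifts, so it divides the expectation of $\|g\|_2^2$ by at least $D$.

At the end, $\mathbb E_T\|g\|_2^2\le D^{-w}$. The last hybrid is consequently within statistical distance $m^5\sqrt{HD^{-w}}=o(1)$ of uniform. □

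We also need to know that computations rarely merge.

**Lemma 3.2** *With probability $1-o(1)$, $\Theta$ has the following properties.*

**(G1)** *For every layer $t$, every list of keys remembered after that layer, every $x_{t+1},\dots,x_L$ and every $v$, at most $\Delta$ values of $r_t$ lead to $r_L=v$.*

**(G2)** *Let $t<t'\le t+\ell$, and let $\xi\ne\xi'$ be two choices of $(x_{t+1},\dots,x_{t'})$. With all pads set to zero, there are at most $\Delta$ values of $r_t$ from which $\xi$ and $\xi'$ reach the same cell in layer $t'$.*

**Proof:** Each property has $H^{O(1)}$ instances. We show that an instance fails with probability $H^{-\omega(1)}$.

For (G1), condition on $T$. A window, or the remaining part of one, maps a register value $r$ to $\pi(r)+p(r)$, where $\pi$ is a permutation and $p(r)$ is the pad. Distinct values of $r$ use disjoint cells, so the $p(r)$ are independent and identically distributed. The size $Y$ of the preimage of a fixed set $A$ is thus a sum of independent indicators with total mean $|A|$, and
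$$\mathbb E\,e^{\lambda Y}\le e^{(e^\lambda-1)|A|}.$$
Different windows have independent keys. Applying this inequality at most $w$ times shows that the size of the preimage of $v$ satisfies $\mathbb E\,e^Y=O(1)$. It exceeds $\Delta$ with probability $O(e^{-\Delta})$.

For (G2), let $h$ be the first layer at which $\xi$ and $\xi'$ differ. The two computations visit distinct cells $u(r),u'(r)$ there, each an injective function of the initial value $r$. If $h=t'$ we are done.

Otherwise condition on all layers except $h$. Merging requires $T(u'(r))=\pi(T(u(r)))$ for a fixed permutation $\pi$. If this holds for more than $\Delta$ values of $r$, it holds for $q=\lceil\Delta/3\rceil$ values whose pairs of cells are disjoint. The probability of this is at most $\binom HqH^q(e/H)^{2q}\le e^{2q}/q!$. □

## 4 Replacing many examples by a few

Let $Z=(z_1,\dots,z_m)$ be independent samples for a random $\Theta$, and let $U$ denote uniform measure on a power of $\Omega$.

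Lemma 3.1 applies directly only to events which can be recognized from $Z$. We shall need to bound events which also involve $\Theta$. The next lemma reduces this to a calculation with only $O(R)$ samples.

**Lemma 4.1** *Let $\kappa=O(R)$ be a positive integer, and let $\Sigma$ be a set of at most $H^\kappa$ indices. For $\sigma\in\Sigma$, let $A_\sigma\subseteq\Omega^m$ be recognized by a small circuit, and let $W_\sigma$ be a set of pairs $(\Theta,z)$ with $z\in A_\sigma$. For $J\subseteq[m]$ and $y\in\Omega^J$, put*
$$V_\sigma(J,y)=\{\Theta:(\Theta,z)\in W_\sigma\text{ for some }z\text{ with }z_J=y\}.$$
*Suppose that $\Pr[\Theta\in V_\sigma(J,y)]\le\lambda_\sigma H^{-|J|}$ for all $y$ whenever $|J|\le2\kappa$. Then*
$$\Pr\Big[(\Theta,Z)\in\bigcup_\sigma W_\sigma\Big]\le4\sum_\sigma\lambda_\sigma U(A_\sigma)+o(1).$$

The first step of the proof is the decomposition into dense sources used in [14, 10]. We then transfer a property of the decomposition from uniform pairs to samples by drawing from a larger pool.

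**Proof:** Decompose each $A_\sigma$ as follows. Start with $E=A_\sigma$. While $U(E)>H^{-2\kappa}$, choose $(J,y)$ maximizing $U(E\mid z_J=y)H^{-|J|}$, and remove the *piece* $E\cap\{z_J=y\}$ from $E$.

Write this piece as $\{y\}\times B$, where $B\subseteq\Omega^{[m]\setminus J}$. Comparison with the empty set of coordinates gives $|J|<2\kappa$ and $U(B)>H^{-2\kappa}$. Maximality gives
$$U(B\mid z_{J'}=y')\le H^{|J'|}U(B)\quad\text{for all }J'\subseteq[m]\setminus J\text{ and all }y'.\tag{4}$$

For each $\sigma$, no pair $(J,y)$ is chosen twice. Hence there are $H^{O(R)}$ pieces in all. Each is recognized by a small circuit, which tests $A_\sigma$ and goes through the list of chosen pairs. Let $E_0$ be the union of the sets left over for all $\sigma$. It also has a small circuit, and $U(E_0)\le1/H$.

A *pool* consists of $m$ columns, each containing $M=N^2Hm$ elements of $\Omega$. It has at most $m^5$ entries. It defines a product distribution $\mu$ on $\Omega^m$, obtained by selecting a random entry from each column.

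Suppose first that the entries are independent and uniform. Then $\mathbb E\,\mu(B)^N$ is the probability that $N$ independent draws from $\mu$ all lie in $B$. Condition on the positions and values of the earlier draws. Independently in each column, the next draw reuses an earlier position with probability at most $N/M$. Its other coordinates are fresh and uniform. By (4), it lies in $B$ with probability at most $U(B)(1+NH/M)^m$. Therefore
$$\mathbb E\,\mu(B)^N\le e\,U(B)^N,\qquad\text{so}\qquad \Pr[\mu(B)>2U(B)]\le e\,2^{-N}.$$
By (1), a union bound applies to all pieces. With probability $1-o(1)$, every piece satisfies $\mu(B)\le2U(B)$, and $\mu(E_0)\le H^{-1/2}$.

Given the pool, a small randomized circuit can estimate all these probabilities within $H^{-2\kappa}$, with failure probability $o(1)$. Let it accept if each estimate for a piece is at most $3U(B)$ and the estimate for $E_0$ is at most $2H^{-1/2}$. It accepts a uniform pool with probability $1-o(1)$. By Lemma 3.1, it does the same for a pool of samples. With probability $1-o(1)$, a pool of samples is therefore *typical*, meaning that
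$$\mu(B)\le4U(B)\text{ for every piece},\qquad \mu(E_0)\le3H^{-1/2}.$$

Generate $Z$ by one draw from a pool of samples. This gives $(\Theta,Z)$ its correct distribution. For a piece $\{y\}\times B$ of $A_\sigma$, the probability that the pool is typical, $Z$ lies in the piece and $(\Theta,Z)\in W_\sigma$ is at most
$$\begin{aligned}
4U(B)\Pr[\Theta\in V_\sigma(J,y),\ Z_J=y]
&\le4U(B)\,\lambda_\sigma H^{-|J|}N^{-L|J|}\\
&=4\lambda_\sigma U(\{y\}\times B).
\end{aligned}$$
Here we used that $\mu$ is a product distribution and that the inputs are independent of $\Theta$. Sum over the pieces. Atypical pools and the event $Z\in E_0$ contribute $o(1)$. □

## 5 Simulating membership queries

Consider a deterministic learner which is given $Z$, where $z_j=(x^j,v^j)$. It asks at most $R$ boolean queries and $Q$ membership queries, and runs in time $2^{O(R)}$. It may be nonuniform. We clock it so that these bounds hold whatever answers it receives.

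An observer who knows $\Theta$ watches the learner and maintains a set $\rho$ of *open* cells, initially empty. A simulator will know the values of the open cells. To *open a sample* is to mark it as opened and open every cell on its path.

A pair $(x,v)$ is *explained* if one of the following holds.

- The whole path of $x$ is open and its tag is $v$.
- There are a sample $j$ and layers $t_1\le\ell$ and $t_2>L-\ell$ with three properties. First, $x$ and $x^j$ agree in positions $t_1+1,\dots,t_2$. Second, following open cells from the start, they arrive at the same cell in layer $t_1$, which need not itself be open. Third, following open cells backwards from $v$ and $v^j$, they arrive at the same value of $r_{t_2}$.

Backward tracing is unambiguous because the tables are permutations and the last $\ell$ layers have no pads. All windows lie between $t_1$ and $t_2$, so an explained pair is accepted. Whether a pair is explained can be decided from $Z$ and the open cells. A *surprise* is a membership query which is accepted but not explained.

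The observer also opens samples which come too close to $\rho$. Call a table *crowded* if more than $H^{1-\varepsilon/2}$ of its cells are in $\rho$. An input with $x_t=(i_t,y_t)$ is *exposed* if either

- at least $\ell$ of its tables $(t,i_t)$ are crowded, or
- $\rho$ contains cells $(t,i_t,a_t)$ in $\ell$ consecutive layers such that each two neighbors satisfy $a_{t+1}-T(t,i_t,a_t)-y_{t+1}\in\{0,\dots,D-1\}$.

Exposure can be decided from the open cells. An input whose path has $\ell$ consecutive open cells is exposed. An input is *touched* if its path has at least $2\ell^2$ cells in $\rho$. Both properties persist as $\rho$ grows.

After each surprise $(x,v)$, the observer performs one *stage*.

1. In the *first step*, it opens the path of $x$. If some unopened sample has an input agreeing with $x$ in more than $0.6L$ positions, it also opens the first such sample, called the *partner*.
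2. While some unopened sample is exposed or touched, it performs a *further step*. It opens the first unopened exposed sample if there is one, and otherwise the first unopened touched sample.

A further step is *idle* if it opens no new cell. The observer stops after $R$ stages, or when the learner stops.

Call $(\Theta,Z)$ *good* if (G1), (G2) and the three properties in the next lemma hold.

**Lemma 5.1** *The following hold with probability $1-o(1)$.*

**(G3)** *The inputs of any two samples agree in at most $2s$ positions.*

**(G4)** *The paths of any $q\le NH^{-\varepsilon}$ samples contain at least $(L-C)q$ distinct cells.*

**(G5)** *For $q=\lceil\theta LR\rceil$, there do not exist $2R$ inputs and a sequence of $q$ distinct samples such that each sample is exposed or touched with respect to the union of the paths of these inputs and of the earlier samples.*

**Proof:** Fix $\Theta$. Property (G3) fails with probability at most $m^22^LH^{-2s-1}=o(1)$.

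Among $q\le NH^{-\varepsilon}$ paths, each cell repeats an earlier one with conditional probability at most $H^{-\varepsilon}$. Thus (G4) fails with probability at most $\sum_{q\ge1}(m2^LH^{-\varepsilon C})^q=o(1)$.

The sets of cells in (G5) have size $O(R)\le NH^{-\varepsilon}$. Fix such a set $\rho$ and take a uniform input.

- At most a fraction $H^{-\varepsilon/2}$ of the tables in a layer are crowded. The first kind of exposure therefore has probability at most $2^LH^{-\varepsilon\ell/2}$.
- The second kind has probability at most $|\rho|^\ell(D/N)^{\ell-1}\le mH^{-\varepsilon\ell/2}$.
- The input is touched with probability at most $2^LH^{-2\varepsilon\ell^2}$.

By (2), the sum is at most $2m^{1-5/\theta}$. Fix the $2R$ inputs and the $q$ indices, and reveal the samples in order. There are at most $N^{2LR}m^q\le m^{(1+2/\theta)q}$ choices. Hence (G5) fails with probability at most $(2m^{2-3/\theta})^q=o(1)$. □

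The *record* of a run lists the boolean answers and, for each stage:

- the surprise and its position among the membership queries;
- the indices and contents of the samples opened, in order;
- the cells opened in each step, with their values.

**Lemma 5.2** *If $(\Theta,Z)$ is good, then at most $2\theta LR$ samples are opened and at most $\varepsilon R/8$ steps are idle. Good pairs give rise to only $H^{O(R)}$ records.*

**Proof:** Apply (G5) to the inputs of the surprises and their partners. There are at most $\theta LR$ further steps and at most $R\le\theta LR$ partners. Thus a record has $O(R\log H)$ bits.

Suppose sample $j$ is opened in an idle step after the surprise $(x,v)$. It is not the partner. By (G3), at most one sample agrees with $x$ in more than $0.6L$ positions, so $x^j$ agrees with $x$ in at most $0.6L$ positions.

If their paths share the cells in layers $t$ and $t+1$, and $t$ does not end a window, then $x_{t+1}=x^j_{t+1}$. If they share $q$ cells in all, it follows that $2q-L-1-w\le0.6L$, and so $q\le0.81L$.

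At the start of the stage, sample $j$ was not touched, so fewer than $2\ell^2\le0.01L$ of its cells were open. At least $0.18L$ of its cells must therefore lie on paths of samples opened before it. By (G4), the total number of such repetitions is at most $2C\theta LR$. The number of idle steps is at most $12C\theta R\le\varepsilon R/8$. □

Given a record $\sigma$ and any $z\in\Omega^m$, we can *replay* the learner on $z$ without knowing $\Theta$. We take the boolean answers from $\sigma$. At the recorded positions we answer YES and open the recorded cells with their recorded values. Every other membership query receives YES exactly if it is explained.

We say that $z$ *fits* $\sigma$ if, in this replay:

- the recorded queries occur at the recorded positions;
- every opened sample has its recorded contents in $z$;
- the choices of partners and exposed samples, including their absence, obey the observer's rules.

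A small circuit can check these conditions. If $\sigma$ is the record of $(\Theta,Z)$, the replay on $Z$ reproduces the observed run, and $Z$ fits $\sigma$.

## 6 Bounding the hidden information

Let $\Sigma$ be the set of records with $R$ stages which arise from good pairs. For $\sigma\in\Sigma$, let $\rho_\sigma$ be its final set of open cells and $S_\sigma$ its set of opened samples. Define its weight by
$$\mathrm{wt}(\sigma)=(HD)^{-|\rho_\sigma|}H^{|S_\sigma|}.$$
The first factor is roughly the probability of the recorded values. The second allows for the learner having been told the tags of the opened samples.

Give *mass* $(HD)^{-q}$ to a way of assigning values to $q$ new cells. When we follow a path, the at most $HD$ choices at an unrestricted new cell have total mass at most 1. Each restriction on a value reduces this total, as in encoding arguments for random permutations [12].

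**Lemma 6.1** *Suppose the values of the open cells agree with some $\Theta$ satisfying (G1). Fix $(x,v)$. The ways of completing the path of $x$ which open at least one new cell and give the tag $v$ have total mass at most $L\Delta/H$.*

**Proof:** Fix the layer of the last new cell $u$. The earlier choices have total mass at most 1. Once $K(u)$ is chosen, the pad and the remembered keys are determined. The rest of the path lies in previously open cells, so (G1) leaves at most $\Delta$ choices for $T(u)$. □

The central estimate is the following.

**Lemma 6.2** *For every $z\in\Omega^m$,*
$$\sum_{\sigma\in\Sigma:\ z\text{ fits }\sigma}\mathrm{wt}(\sigma)\le H^{-\varepsilon R/2}.$$

**Proof:** Fix the boolean answers, padded to $R$ bits, and the positions of the surprises. The number of choices is at most
$$2^R\binom QR\le(2eH^{1-\varepsilon})^R.\tag{5}$$
The records in question now form a tree whose edges are steps or ends of stages. We bound the total mass of the steps leaving a node. Every record comes from some good pair whose opened samples agree with $z$, so we may use the properties of such a pair. Put $\Lambda=3L^3\Delta^2$.

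*First steps.* The query $(x,v)$ and its partner, if any, are determined by $z$ and the preceding part of the record. The path of a surprise contains a new cell. Without a partner, Lemma 6.1 bounds the mass by $L\Delta/H$.

Suppose there is a partner $j$. It is not exposed at the start of the stage, so its path also contains a new cell. If the two paths have different sets of new cells, we can open them in an order in which each contributes one. These outcomes have total mass at most $2(L\Delta/H)^2$.

It remains to consider outcomes in which the two sets of new cells are equal. Let $t_1$ and $t_2$ be the first and last layers of these cells. Since $j$ is not exposed, $t_1\le\ell$, $t_2>L-\ell$, and consecutive new cells are at most $\ell$ layers apart.

If the paths coincided from $t_1$ to $t_2$, their pads would coincide, and so would their inputs in positions $t_1+1,\dots,t_2$. The query would then be explained. The paths must therefore differ somewhere between two consecutive new cells, in layers $t<t'\le t_2$.

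Fix $t,t',t_2$ and the pads of both computations in layers $t,\dots,t'-1$. There are at most $L^3D^{2\ell}$ choices. Absorbing the pads into the inputs gives two distinct sequences which lead from $T(u_t)$, through previously open cells, to a common cell in layer $t'$. By (G2), at most $\Delta$ values of $T(u_t)$ are possible. By (G1), at most $\Delta$ values of $T(u_{t_2})$ are then possible. These outcomes have total mass at most $L^3D^{2\ell}(\Delta/H)^2$.

In all cases, the first steps have total mass at most
$$\Lambda D^{2\ell}H^{-1-\iota},$$
where $\iota=1$ if there is a partner and $\iota=0$ otherwise.

*Further steps.* If an unopened sample is exposed, the next sample is determined. Either the step is idle and has one outcome, or Lemma 6.1 bounds the total mass by $L\Delta/H$.

If no unopened sample is exposed, then either the stage ends or a touched sample is opened. Such a sample has at least $2\ell^2$ open cells on its path, in runs of length less than $\ell$. At least $2\ell$ runs are preceded by a new cell, and at least $\ell$ of those runs begin in tables which are not crowded.

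At the new cell preceding such a run, once its key is chosen, there are at most $H^{1-\varepsilon/2}$ possible values of $T$. Summing over the sample and the layers, and using (2), gives total mass at most $m2^LH^{-\varepsilon\ell/2}\le1/H$.

*Summing over the tree.* Rescale the masses as follows. Multiply the mass of a first step by $H^{1+\iota}/(\Lambda D^{2\ell})$, and that of a further step which is not idle by $H/(2\Lambda)$. Give an idle step, or the end of a stage, mass $1/2$. The rescaled masses leaving any node sum to at most 1. Hence their products $\nu(\sigma)$ along complete records sum to at most 1.

The rescaling supplies a factor $H$ for each stage and for each opened sample, except those opened in idle steps. By Lemma 5.2,
$$\begin{aligned}
\mathrm{wt}(\sigma)&\le\nu(\sigma)\,H^{-R+\varepsilon R/8}D^{2\ell R}(2\Lambda)^{O(R)}\\
&\le\nu(\sigma)\,H^{-R+\varepsilon R/8+\varepsilon R/10+o(R)}.
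\end{aligned}$$
Summing and multiplying by (5) proves the lemma. □

Let $A_\sigma$ be the set of $z$ which fit $\sigma$, and let $W_\sigma$ be the set of good pairs whose record is $\sigma$. Choose $\kappa=O(R)$ with $|\Sigma|\le H^\kappa$. We next verify the hypothesis of Lemma 4.1.

**Lemma 6.3** *For $\sigma\in\Sigma$, $|J|\le2\kappa$ and $y\in\Omega^J$,*
$$\Pr[\Theta\in V_\sigma(J,y)]\le H^{o(R)}\,\mathrm{wt}(\sigma)\,H^{-|J|},$$
*uniformly in $\sigma,J,y$.*

**Proof:** Put $I=J\setminus S_\sigma$. Every $\Theta\in V_\sigma(J,y)$ satisfies (G1), has the recorded values on $\rho_\sigma$, and gives the inputs in $y$ their stated tags. The paths indexed by $I$ satisfy (G4). Each has fewer than $2\ell^2$ cells in $\rho_\sigma$, since no unopened sample is touched at the end of a stage.

Consider any $q$ of these paths. By (G4), cells which belong to more than one of them occur at most $2Cq$ times in total. At least half of the paths therefore have at most $4C$ shared cells. Since $L>4C+2\ell^2$, each of these has a cell outside $\rho_\sigma$ and outside all the other paths under consideration.

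Remove these paths and repeat. This exhausts $I$ in $O(\log H)$ rounds, so there are $(\log H)^{O(R)}$ possible assignments of round numbers. Fix one, and open the paths in decreasing order of round, starting from $\rho_\sigma$. Each contributes a new cell. By Lemma 6.1, the possible outcomes have total mass at most $(L\Delta/H)^{|I|}$.

Only $O(R)$ cells are involved, so (3) gives
$$\Pr[\Theta\in V_\sigma(J,y)]\le(\log H)^{O(R)}(HD)^{-|\rho_\sigma|}H^{-|I|}.$$
Finally, $|I|\ge|J|-|S_\sigma|$. □

**Lemma 6.4** *With probability $1-o(1)$, the pair $(\Theta,Z)$ is good and there are fewer than $R$ surprises.*

**Proof:** The pair is good with probability $1-o(1)$ by Lemmas 3.2 and 5.1. By Lemmas 4.1, 6.3 and 6.2, the probability that it is good and produces $R$ surprises is at most
$$H^{o(R)}\sum_{\sigma\in\Sigma}\mathrm{wt}(\sigma)U(A_\sigma)+o(1)\le H^{-\varepsilon R/2+o(R)}+o(1)=o(1).\qquad\square$$

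Thus, with high probability, all the answers the learner receives can be reconstructed from its examples and $O(R\log H)$ hidden bits. As in [5, Theorem 6.1], we now run one copy of the learner for each value of these bits.

**Proof of Theorem 2.2:** Suppose that such an algorithm exists for infinitely many $n$. Choose the target of Section 3 at random. Let $\mathcal D$ choose a uniform input $x$ and return, with equal probability, either $(x,F(x))$ or $(x,F(x)+\delta)$ for a uniform nonzero $\delta\in\mathbb Z_H$. One sample suffices to generate one labeled example.

Following Angluin [2], answer an equivalence query by testing its hypothesis on $n$ fresh examples. Return a counterexample if one appears, and otherwise stop and output the hypothesis. The probability of stopping in this way with error above $1/4$ is at most $n^c(3/4)^n$.

Fix all random choices other than $\Theta$ and $Z$ by averaging. By (1), we obtain a learner of the kind considered in Section 5. With probability at least $1/2-o(1)$, it outputs $h$ with error at most $1/2-n^{-c}$.

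For a hypothesis $h$, put
$$\phi_h(x,v)=h(x,v)-\frac1H\sum_{v'\in\mathbb Z_H}h(x,v').$$
This function takes values in $[-1,1]$ and has mean zero on a uniform pair. On a sample, its mean is $(1-1/H)(1-2\,\mathrm{error}(h))$. For a successful hypothesis, this is at least $n^{-c}\ge1/m$.

Consider the following test on $m+Nm^2\le m^5$ pairs. For each of the $H^{O(R)}$ records arising from good pairs, replay the learner on the first $m$ pairs. Accept if some resulting hypothesis $h$ has average $\phi_h$ at least $1/(2m)$ on the remaining pairs. This test is a small circuit.

On uniform pairs, Hoeffding's inequality bounds the acceptance probability by $H^{O(R)}e^{-N/8}=o(1)$.

On samples, Lemma 6.4 shows that with probability at least $1/2-o(1)$ one of the replays reproduces a complete successful run. By Hoeffding's inequality again, its hypothesis passes the test with probability $1-o(1)$. This contradicts Lemma 3.1. □
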